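# The exact rate of capture in general Cops and Robbers games with randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Probabilistic Cops and Robbers (GPCR) games are turn-based pursuit games with perfect information, finitely many states and actions, and random transitions. Simard, Desharnais and Laviolette solved them with a recursion for $w_n$, the optimal probability of capture within $n$ turns, which converges to the value $w_\infty$. We determine how it converges. In each state, either the limit is reached after finitely many turns, or
$$w_\infty-w_n=Q(n)\rho^n+O(\theta^n),\qquad 0<\theta<\rho<1,$$
where $Q$ is a polynomial with periodic coefficients, of exact order $n^k$. We also show that one memoryless strategy, given a number of extra turns that depends only on the game, does as well as the optimal strategy of every finite horizon. For games given explicitly with rational probabilities, we compute $\rho$, $k$ and this strategy in polynomial time, by reduction to a recent fixed point search algorithm.

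## 1 Introduction

In the game of Quilliot [17] and of Nowakowski and Winkler [16], a cop and a robber take turns moving on a finite graph. If the cop can force a capture, he can do so in a bounded number of turns and without counting them. The same is true in the general deterministic model of Bonato and MacGillivray [6]. Randomness changes this. A drunk robber [11] may survive for any number of turns with positive probability, and the best move against her may depend on the time left.

Simard, Desharnais and Laviolette [20] introduced GPCR games to cover such situations. Their main theorem gives a recursion for the optimal probability $w_n$ of capture within $n$ turns, together with an optimal strategy for each $n$. They show that $w_n$ tends to the value $w_\infty$ of the unbounded game, and they begin a study of the rate of convergence.

Several results on stochastic games bear on this rate. Ibsen-Jensen and Miltersen [10] bounded it in the worst case for games with fair coins. Chatterjee and Ibsen-Jensen [9] showed that good finite horizon strategies may need large counters. Balaji et al. [4] proved that finding an optimal first move is EXPTIME-complete when $n$ is written in binary. Varonka and Watanabe [21] showed how to decide whether the limit is reached when only one player has choices.

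We will see that the error $w_\infty-w_n$ is eventually governed by minima and maxima of nonnegative linear forms. When only maxima occur, the growth of such recursions was studied by Rothblum and Whittle [18], and Zijm [22] obtained asymptotic expansions. Bondarenko [8] found the order of growth when only minima occur. When both occur, one obtains the entropy games of Asarin et al. [3]. For those, Akian et al. [1] proved that the $n$-th root of the $n$-th iterate converges, and that memoryless strategies achieve the limit. This determines the iterates up to a factor $e^{o(n)}$. We know of no sharper general description for two players.

This paper gives the whole dominant part of the error, for every GPCR game and with no irreducibility or aperiodicity assumption. Theorem 2.12 states that the error in a state either vanishes eventually or equals $Q(n)\rho^n$ up to an exponentially smaller term, where $Q$ is a polynomial with periodic coefficients. It also gives a memoryless strategy and a constant $D$, depending on the game, such that the strategy guarantees probability $w_n$ within $n+D$ turns, for all $n$ at once. The analogous statement holds for the robbers.

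For explicit rational games, Theorem 2.14 computes $\rho$, the degree of $Q$ and the strategies in polynomial time. This part rests on the extremal prices search of OpenAI, in the form proved by Asadi, Chatterjee, Ibsen-Jensen and Totzke [2], and our contribution is the reduction to it. We also characterize the states where the recursion becomes constant, and we correct the claim of [20] that this can only happen by turn $|S|$.

Section 2 recalls the model and proves the theorems. Section 3 applies them to games on graphs and shows by examples what cannot be strengthened. Section 4 concludes, and Appendix A contains the reduction to the search algorithm.

## 2 The abstract game

**Definition 2.1** ([20]). A *GPCR game* is a tuple $\mathcal G=(S,i_0,F,A,T_c,T_r)$. It has a finite set $S$ of states, an initial state $i_0$, a set $F\subseteq S$ of final states and a finite set $A$ of actions. In state $s$, the cops have a nonempty set $A_c(s)$ of playable actions, and action $a$ leads to $s'$ with probability $T_c(s,a,s')$. The robbers have $A_r(s)$ and $T_r$ likewise. Final states are absorbing. A *turn* is a move of the cops followed by a move of the robbers. The cops win if $F$ is reached.

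We use the following notation. Vectors are compared coordinatewise, $x>0$ means that all coordinates are positive, and $\|\cdot\|$ is the maximum norm. A row vector $\mu$ *charges* $j$ if $\mu_j>0$. We write $f_n\asymp g_n$ if $f_n/g_n$ lies between two positive constants for large $n$. A sequence is *negligible* if it is $O(\theta^n)$ for some $\theta<1$. A *quasi-polynomial* is a polynomial in $n$ whose coefficients are periodic functions of $n$.

### 2.1 Strategies and the capture recursion

Let $w_0$ be the indicator of $F$, and let
$$w_{n+1}(s)=\max_{a\in A_c(s)}\sum_{s'}T_c(s,a,s')\min_{b\in A_r(s')}\sum_{s''}T_r(s',b,s'')\,w_n(s''). \tag{1}$$

**Theorem 2.2** ([20, Section 2.4]). *The number $w_n(s)$ is the probability of capture within $n$ turns from $s$ under optimal play. It increases to the value $w_\infty(s)$ of the unbounded game.*

A strategy is *memoryless* if its action depends only on the current state. Binding one team to such a strategy gives another GPCR game. The recursion of that game measures what the strategy guarantees against an opponent who knows the horizon.

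It is convenient to count moves instead of turns. A *position* is a pair $(s,c)$ or $(s,r)$, whose second entry names the team to move. We identify an action with the probability row $\mu$ that it induces on the positions of the other team. Let $v_0$ be the indicator of the final positions. Let $v_{m+1}(i)$ be the maximum of $\mu v_m$ over the actions at $i$ if the cops are to move, and the minimum otherwise. Then
$$w_n(s)=v_{2n}(s,c).$$
The vectors $v_m$ increase to a fixed point $v_\infty$ of this recursion, so the *error* $e_m=v_\infty-v_m$ decreases to $0$.

### 2.2 When the recursion is stationary

Following [21], call an action $\mu$ at $i$ *tight* if $\mu v_\infty=v_\infty(i)$. Every position has a tight action. Let $Z_0=\{i:e_0(i)=0\}$, the set of positions that are final or have value $0$. Obtain $Z_{t+1}$ from $Z_t$ by adding:

1. every cop position with some tight action supported in $Z_t$;
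2. every robber position whose tight actions are all supported in $Z_t$.

Let $Z=\bigcup_t Z_t$, and let $U$ be the set of the other positions.

**Definition 2.3.** A *choice map* on a finite set $U$ assigns to each $i\in U$ a finite nonempty set $M_i$ of nonnegative rows and a type, min or max. It acts by
$$(Hx)_i=\min_{\mu\in M_i}\mu x\qquad\text{or}\qquad (Hx)_i=\max_{\mu\in M_i}\mu x,$$
according to the type of $i$. We require $H\mathbf 1>0$.

The choice map *of the game* has as rows the tight actions, restricted to $U$. Cop positions have type min and robber positions have type max. The two rules above ensure that $H\mathbf 1>0$. The next lemma adapts the one-player argument of [21].

**Lemma 2.4.** *We have $e_m(i)=0$ for some $m$ if and only if $i\in Z$. For all large $m$, $e_{m+1}|_U=H(e_m|_U)$.*

*Proof.* Since $v_m\to v_\infty$, only tight actions attain the extrema for large $m$. Then $e_{m+1}(i)$ is the minimum of $\mu e_m$ over tight actions at a cop position, and the maximum at a robber position. By induction on $t$, the error eventually vanishes on $Z_t$. This also gives the second claim.

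Conversely, we show by induction that $e_m(i)=0$ implies $i\in Z_m$. Suppose $e_{m+1}(i)=0$. At a cop position, a maximizing action satisfies
$$v_\infty(i)=\mu v_m\le\mu v_\infty\le v_\infty(i),$$
so it is tight and $\mu e_m=0$. At a robber position, every tight action satisfies $\mu v_m\ge v_{m+1}(i)=\mu v_\infty$, so again $\mu e_m=0$. In both cases $i\in Z_{m+1}$. ∎

### 2.3 The order of growth of a choice map

For a matrix $P$, the growth of $P^n\mathbf 1$ can be read from the poles of the solution of $x=\mathbf 1+zPx$. For a choice map, the corresponding solution is no longer a generating function of the iterates. We show that its poles still give their growth. The use of rational functions near a critical point follows Blackwell [5] and Kohlberg [12].

Throughout, "just below $\zeta$" means on some interval $(\zeta-\varepsilon,\zeta)$, where $\zeta>0$. All minima and maxima are over finite nonempty sets.

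**Lemma 2.5.** *Let $\mu_{iab}$ be nonnegative rows and let $R_{iab}$ be rational functions. For $z>0$ with all $R_{iab}(z)\ge0$, the system*
$$x_i=1+z\min_a\max_b\big(\mu_{iab}x+R_{iab}(z)\big) \tag{2}$$
*has at most one finite nonnegative solution. If, just below $\zeta$, the $R_{iab}$ are nonnegative and this solution exists, then it is a rational function of $z$ just below $\zeta$.*

*Proof.* Let $x,y$ be solutions and suppose $\lambda=\max_i x_i/y_i>1$. Then $x\le\mathbf 1+\lambda(y-\mathbf 1)<\lambda y$, a contradiction. This proves uniqueness.

Selecting in each coordinate a term that attains the value gives $x=\mathbf 1+zPx+zR(z)$. Since $zPx<x$, the matrix $zP$ has spectral radius less than $1$. Thus $x=(I-zP)^{-1}(\mathbf 1+zR(z))$.

Some selection occurs for a sequence of $z$ increasing to $\zeta$. A rational function has constant sign just below $\zeta$. Hence the rational vector given by this selection is nonnegative and solves (2) everywhere just below $\zeta$. ∎

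Let $f$ be a rational function with principal part $\sum_{j=0}^k c_j(1-z/\zeta)^{-j-1}$ at $\zeta$. Put
$$[f]_n=\zeta^{-n}\sum_{j=0}^k c_j\binom{n+j}{j}.$$
This expression is linear in $f$, and is zero if $f$ has no pole at $\zeta$. Pascal's rule gives $[zf]_{n+1}=[f]_n$. If $f\ge0$ just below $\zeta$, then its leading polar coefficient, if any, is positive, so $[f]_n\ge0$ for large $n$. Thus the bracket turns inequalities just below $\zeta$ into inequalities for large $n$. In particular, for large $n$ it commutes with finite minima and maxima.

Now let $H$ be any choice map on $U$, extended to $[0,\infty]^U$ with $0\cdot\infty=0$. For $z>0$, iterate $x\mapsto\mathbf 1+zHx$ from $0$. Since $H$ commutes with increasing limits, the limit $x(z)\in[1,\infty]^U$ satisfies
$$x(z)=\mathbf 1+zHx(z). \tag{3}$$
It is nondecreasing in $z$. It lies below every *supersolution*, meaning every $y\ge0$ with $y\ge\mathbf 1+zHy$. Put
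$$\zeta_i=\sup\{z:x_i(z)<\infty\}.$$
If $z\le1/(2\|H\mathbf 1\|)$, then $2\cdot\mathbf 1$ is a supersolution. If $z\ge1/\min_j(H\mathbf 1)_j$, then the $t$-th iterate is at least $t\mathbf 1$. So each $\zeta_i$ lies between these two positive numbers.

For $\zeta$ equal to one of the $\zeta_i$, write
$$C=\{i:\zeta_i=\zeta\},\qquad W=\{i:\zeta_i>\zeta\},\qquad V=C\cup W.$$

**Lemma 2.6.** *Just below $\zeta$, the coordinates of $x(z)$ in $V$ are rational functions. Those in $C$ have a pole at $\zeta$, and those in $W$ do not.*

*Proof.* Just below $\zeta$, the finite coordinates are exactly those in $V$. So a min coordinate in $V$ has some row supported in $V$, and a max coordinate in $V$ has only such rows. Restricting (3) to these rows, Lemma 2.5 gives rationality. On $W$ we have $x_i(z)\le x_i(\zeta)<\infty$, so there is no pole.

Let $\bar x=\lim_{z\uparrow\zeta}x(z)$, so that $\bar x=\mathbf 1+\zeta H\bar x$. For $z>\zeta$ close enough to $\zeta$,
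$$\mathbf 1+zH(2\bar x)=\mathbf 1+2(z/\zeta)(\bar x-\mathbf 1)\le2\bar x.$$
Hence $\bar x_i<\infty$ implies $\zeta_i>\zeta$. Every coordinate in $C$ therefore has a pole. ∎

Let $k_i+1$ be the order of the pole of $x_i$ at $\zeta_i$. Call $\mu\in M_i$ *critical* if $x_i(z)=1+z\mu x(z)$ just below $\zeta_i$. By rationality, each $i$ has a critical row. Such a row is nonzero, because $x_i$ has a pole.

**Proposition 2.7.** *Let $H'$ be obtained from $H$ by deleting any number of rows, while keeping a critical row at each coordinate. If $y_0>0$ and $y_{n+1}=H'y_n$, then*
$$y_n(i)\asymp n^{k_i}\zeta_i^{-n}\qquad\text{for all } i\in U.$$

*Proof.* Critical rows are nonzero, so $H'\mathbf 1>0$ and all $y_n$ are positive. Fix $\zeta$ and put $q_n(i)=[x_i]_n$ for $i\in V$. Then $q_n=0$ on $W$, and $q_n(i)\asymp n^{k_i}\zeta^{-n}$ on $C$.

Let $i\in C$ and let $\mu\in M_i$ be supported in $V$. Taking brackets in (3) gives, for large $n$,
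$$\mu q_n\ge q_{n+1}(i)\ \text{ if $i$ has type min},\qquad \mu q_n\le q_{n+1}(i)\ \text{ if $i$ has type max}. \tag{4}$$
Equality holds if $\mu$ is critical.

We prove the upper bounds by induction, from the largest $\zeta$ to the smallest. By induction, $\zeta^ny_n$ is negligible on $W$. Let $K_n=\max_{i\in C}y_n(i)/q_n(i)$. For $i\in C$, take a retained critical row if $i$ has type min, and a row of $H'$ maximizing $\mu y_n$ otherwise. This row $\mu$ is supported in $V$, and (4) gives
$$y_{n+1}(i)\le\mu y_n\le K_nq_{n+1}(i)+\sum_{j\in W}\mu_jy_n(j).$$
So $K_{n+1}$ exceeds $K_n$ by at most a negligible amount, and $K_n$ is bounded.

We prove the lower bounds by induction in the opposite order. By induction, $y_n(j)/q_{n+1}(i)\to\infty$ for $j\notin V$ and $i\in C$. Thus, for large $n$, every row charging $U\setminus V$ satisfies $\mu y_n\ge q_{n+1}(i)$. Fix a large $n$ and choose $0<\kappa\le1$ with $y_n\ge\kappa q_n$ on $V$.

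At a min coordinate $i\in C$, every row now gives at least $\kappa q_{n+1}(i)$, by the last observation or by (4). At a max coordinate, a retained critical row does. Hence $y_{n+1}\ge\kappa q_{n+1}$ on $V$, and the inequality persists. ∎

### 2.4 From the order of growth to an expansion

We need one classical fact. A map $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. Bounded orbits of such maps converge to periodic orbits, whose lengths are bounded in terms of the dimension. We use this in the following form.

**Theorem 2.8** (see [13, Chapter 4] and [14]). *For each $N$ there is an integer $d\ge1$ with the following property. If $T:\mathbb R^N\to\mathbb R^N$ is nonexpansive in the maximum norm and has a bounded orbit, then $(T^{dn}x)_n$ converges for every $x$.*

A *Shapley map* has the form $(Tx)_i=\min_a\max_b(\nu_{iab}x+c_{iab})$, where the $\nu_{iab}$ are probability rows. These maps are nonexpansive. They are closed under composition, since nonnegative linear combinations, minima and maxima distribute over minima and maxima. The second claim below is a two-player version of a theorem of Schweitzer and Federgruen [19].

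**Lemma 2.9.** *Let $T:\mathbb R^N\to\mathbb R^N$ be nonexpansive, and let $(x_n)$ be bounded with $x_{n+1}-Tx_n$ negligible. Then $x_n$ differs from a periodic sequence by $o(1)$. If $T$ is a Shapley map, the difference is negligible.*

*Proof.* The sequence $\eta_n=\sum_{t\ge n}\|x_{t+1}-Tx_t\|$ is negligible, and
$$\|x_{n+t}-T^tx_n\|\le\eta_n\qquad\text{for all } t\ge0. \tag{5}$$
So $T$ has a bounded orbit. By Theorem 2.8 and (5), each sequence $(x_{dn+j})_n$ is Cauchy. This proves the first claim.

Suppose $T$ is a Shapley map. Let $B=T^d$, and let $E\ne\emptyset$ be its set of fixed points. All orbits of $B$ converge, so $E$ is also the set of fixed points of $B^d$. Take a cube $K$ that is centred at a point of $E$ and contains all $x_n$. Then $B(K)\subseteq K$.

We first show that there is a constant $\kappa>0$ with
$$\operatorname{dist}(x,E)\le\kappa\|B^dx-x\|\qquad\text{for } x\in K. \tag{6}$$
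Triangulate $K$ so that $\phi(x)=\|B^dx-x\|$ is affine on each simplex. Write $x$ as a convex combination of the vertices of its simplex. The total weight $\lambda$ of the vertices with $\phi>0$ is at most a constant times $\phi(x)$. The convex hull of the other vertices lies in $E$, as does the centre of $K$. Hence $\operatorname{dist}(x,E)\le\lambda\operatorname{diam}K$, which gives (6).

Write $(Bx)_i=\min_a\max_b(\nu_{iab}x+c_{iab})$. For an array $g$ with entries in $[-2,2]$, let $B_g$ be the same map with $g$ in place of $c$. The pairs $(g,h)$ with $B_g0=0$ and $\|h\|\le1$ form a compact set. On this set, the continuous functions
$$\psi_t(g,h)=\|B_g^{d(t+1)}h-B_g^{dt}h\|$$
decrease pointwise to $0$, by nonexpansiveness and Theorem 2.8. By Dini's theorem, there is $t\ge1$ with $\psi_t\le1/(2\kappa)$ everywhere.

Let $x\in K\setminus E$, let $x^*\in E$ be nearest to $x$, and put $r=\|x-x^*\|$. Let $g_{iab}$ be $(\nu_{iab}x^*+c_{iab}-x^*_i)/r$, truncated to $[-2,2]$. Then $B_g0=0$, and
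$$\frac{B(x^*+rh)-x^*}{r}=B_gh\qquad\text{for }\|h\|\le1.$$
Indeed, both sides have norm at most $1$, and their corresponding terms agree once truncated to $[-1,1]$. It follows that $\|B^{d(t+1)}x-B^{dt}x\|\le r/(2\kappa)$. By (6), $\operatorname{dist}(B^{dt}x,E)\le r/2$.

Put $\delta_n=\operatorname{dist}(x_n,E)$. With (5) we get $\delta_{n+d^2t}\le\delta_n/2+\eta_n$, so $\delta_n$ is negligible. Then $\|x_{n+d}-x_n\|\le2\delta_n+\eta_n$ is negligible too, and the second claim follows. ∎

The next lemma treats coordinates that share one order of growth, with the smaller coordinates acting as an input. Its rows need not be probability rows, so the dynamics need not be nonexpansive. The main step shows that it becomes so after rescaling and discarding some rows.

**Lemma 2.10.** *Let $k\ge0$ be an integer and let $(u_n)$ be vectors with $u_n(i)\asymp n^k$ for all $i$. Suppose $u_{n+1}-G_nu_n$ is negligible, where*
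$$(G_nx)_i=\min_a\max_b\big(\mu_{iab}x+r_{iab}(n)\big).$$
*Suppose the rows are nonnegative, and each $r_{iab}$ is a quasi-polynomial that is eventually nonnegative and $o(n^k)$. Then each $u_n(i)$ is a quasi-polynomial plus a negligible sequence.*

*Proof.* The hypotheses pass to each subsequence $(u_{dn+j})_n$. To see this, compose $d$ consecutive maps, using distributivity and their common Lipschitz bound. It also suffices to prove the conclusion for one such subsequence in each residue class. We may therefore assume that the $r_{iab}$ are polynomials, nonnegative and nondecreasing on $\mathbb N$. Let $G$ be the map obtained by omitting them.

*Step 1.* We find, possibly after passing to subsequences again, a polynomial vector $p_n$ such that
$$p_{n+1}=G_np_n\ \text{ for large } n,\qquad u_n(i)/p_n(i)\to1\ \text{ for all } i. \tag{7}$$

Suppose $k=0$. Then $G_n=G$. This map is monotone and positively homogeneous, and it preserves positive vectors because $Gu_n>0$ for large $n$. So $\log\circ\,G\circ\exp$, taken coordinatewise, is nonexpansive. Apply Lemma 2.9 to $\log u_n$. After passing to subsequences, $u_n$ converges to a positive fixed point, which we take as $p_n$.

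Suppose $k\ge1$. The bounded vectors $y_n=u_n/n^k$ satisfy $y_{n+1}=Gy_n+o(1)$. Their coordinatewise lower and upper limits $\underline y$ and $\overline y$ are positive. By monotonicity and continuity,
$$G\underline y\le\underline y,\qquad G\overline y\ge\overline y.$$

Consider (2) for $0<z<1$, with $R_{iab}(z)=\sum_nr_{iab}(n)z^n$. A large multiple of $\underline y$ is a supersolution, so iteration from $0$ converges to a finite solution $x(z)$. By induction on the iterates,
$$x(z)\ge\frac{\overline y}{(1-z)\|\overline y\|}.$$
By Lemma 2.5, $x$ is rational just below $1$, and each coordinate has a pole there. Put $p_n=[x]_n$, with $\zeta=1$. Since $[R_{iab}]_n=r_{iab}(n)$, there is $n_0$ such that $p_n>0$ and $p_{n+1}=G_np_n$ for $n\ge n_0$.

We now compare $u_n$ with $p_n$. For large $n$, the vectors $u_{n+1}$ and $G_nu_n$ agree within a factor $1+\varepsilon_n$, where $\varepsilon_n\ge0$ is negligible. Put $\Pi_m=\prod_{n\ge m}(1+\varepsilon_n)$, so that $\Pi_m\to1$. Each $G_n$ is monotone, and $G_n(\lambda x)\le\lambda G_nx$ for $\lambda\ge1$. For large $m$ and nonnegative vectors $f_n$, induction gives two rules.

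1. If $f_m\ge u_m$ and $f_{n+1}\ge G_nf_n$ for $n\ge m$, then $u_n\le\Pi_mf_n$ for $n\ge m$.
2. If $f_m\le u_m$ and $f_{n+1}\le G_nf_n$ for $n\ge m$, then $f_n\le\Pi_mu_n$ for $n\ge m$.

Rule 1, applied to a large multiple of $p_n$, shows that every coordinate of $p_n$ tends to infinity. Given a large $m$, we can thus choose $t\ge0$ with $p_{m+t}\ge u_m$. We also have $p_{n_0}\le u_m$. As $G_n$ is nondecreasing in $n$, Rule 1 applies to $f_n=p_{n+t}$ and Rule 2 applies to $f_n=p_{n-m+n_0}$. Hence
$$\Pi_m^{-1}\,p_{n-m+n_0}\le u_n\le\Pi_m\,p_{n+t}\qquad\text{for } n\ge m.$$
A fixed shift does not change the leading term of a polynomial. Letting $n$ and then $m$ tend to infinity proves (7).

*Step 2.* By (7), $u_n/n^k$ and $p_n/n^k$ tend to the same vector $\gamma>0$, and $G\gamma=\gamma$. At coordinate $i$, keep only those $a$ with $\max_b\mu_{iab}\gamma=\gamma_i$. For these, keep only those $b$ with $\mu_{iab}\gamma=\gamma_i$. For large $n$ this changes neither $G_nu_n$ nor $G_np_n$, since each discarded option loses by a margin of order $n^k$.

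Divide coordinate $i$ by $\gamma_i$. All remaining rows become probability rows, so the maps $G_n$ become nonexpansive. Hence $h_n=u_n-p_n$ is bounded. Up to a negligible term,
$$h_{n+1}(i)=\min_a\max_b\big(\mu_{iab}h_n+g_{iab}(n)\big),$$
where $g_{iab}(n)=\mu_{iab}p_n+r_{iab}(n)-p_{n+1}(i)$.

Each polynomial $g_{iab}$ is constant or tends to $\pm\infty$. Discard each $a$ that has a term tending to $+\infty$, and then each term tending to $-\infty$. Since $h_n$ is bounded, no minimum or maximum becomes empty, and the value is unchanged for large $n$. What remains is a Shapley map that does not depend on $n$. By Lemma 2.9, $h_n$ is periodic up to a negligible sequence. ∎

**Proposition 2.11.** *Let $H$ be a choice map, $y_0>0$ and $y_{n+1}=Hy_n$. For each $i$ there is a quasi-polynomial $Q_i(n)\asymp n^{k_i}$ such that $\zeta_i^ny_n(i)-Q_i(n)$ is negligible.*

*Proof.* Group the coordinates by their order of growth, given by Proposition 2.7. We use induction from the smallest order upward. Let $L$ be the group of order $n^k\zeta^{-n}$, and put $u_n=\zeta^ny_n|_L$.

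A row at $i\in L$ that charges a coordinate of larger order satisfies $\mu y_n/y_{n+1}(i)\to\infty$. It can occur only at a min coordinate, and can be discarded for large $n$. For every other row,
$$\zeta^{n+1}\mu y_n=\zeta\sum_{j\in L}\mu_ju_n(j)+\zeta\sum_{j\notin L}\mu_j\,\zeta^ny_n(j).$$
In the last sum, the terms with $\zeta_j>\zeta$ are negligible. The other nonzero terms have $\zeta_j=\zeta$ and $k_j<k$. By induction, each is a nonnegative multiple of $Q_j(n)$ plus a negligible sequence. Lemma 2.10 applies to $u_n$. ∎

### 2.5 Solving GPCR games for all horizons

We define two memoryless strategies, $\sigma_c$ for the cops and $\sigma_r$ for the robbers.

1. At a position of $U$, play a tight action whose row is critical.
2. At a cop position of $Z_{t+1}\setminus Z_t$, play a tight action supported in $Z_t$.
3. At any other position, play a tight action.

Let $\mathcal G^c$ be the game in which the cops are bound to $\sigma_c$, and $\mathcal G^r$ the game in which the robbers are bound to $\sigma_r$. Superscripts $c$ and $r$ refer to these games. We can now state the main theorem.

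**Theorem 2.12.** *Let $\mathcal G$ be a GPCR game.*

1. *If $(s,c)\in Z$, then $w_n(s)=w_\infty(s)$ for all large $n$. Otherwise there are numbers $0<\theta<\rho<1$, an integer $0\le k<|S\setminus F|$ and a quasi-polynomial $Q(n)\asymp n^k$, all depending on $s$, such that*
$$w_\infty(s)-w_n(s)=Q(n)\rho^n+O(\theta^n).$$
2. *The strategies $\sigma_c$ and $\sigma_r$ are optimal in the unbounded game. There is an integer $D\ge0$, depending only on $\mathcal G$, such that for all $n\ge0$ and $s\in S$,*
$$w^c_{n+D}(s)\ge w_n(s)\qquad\text{and}\qquad w^r_n(s)\le w_{n+D}(s).$$

The second part says that, for either team, knowing the deadline and counting turns is worth at most $D$ turns, however distant the deadline is.

*Proof.* The claim on $Z$ is Lemma 2.4. By the same lemma, $e_m|_U$ is eventually a positive orbit of the choice map $H$ of the game. Since $e_m\to0$, Proposition 2.7 gives $\zeta_i>1$ for all $i\in U$. For $i=(s,c)$ and $m=2n$, Proposition 2.11 gives the expansion, with $\rho=\zeta_i^{-2}$ and $k=k_i$.

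To bound $k$, keep one critical row at each position of $U$. This gives a matrix, whose square has a diagonal block $P$ on the cop positions. By Proposition 2.7, $(P^n\mathbf 1)_i\asymp n^k\rho^n$. So $((I-zP)^{-1}\mathbf 1)_i$ has a pole of order $k+1$ at $1/\rho$. Hence $k+1\le\deg\det(I-zP)\le|S\setminus F|$.

For the second part, we first show that both restricted games have limit $v_\infty$. As $\sigma_r$ uses tight actions, $v_\infty$ is a fixed point of the recursion of $\mathcal G^r$. Thus $v_m\le v_m^r\le v_\infty$, and $v^r_\infty=v_\infty$.

For the cops, suppose $f=v_\infty-v^c_\infty\ge0$ has a positive maximum. Let $Y$ be the set where it is attained, so that $Y\cap Z_0=\emptyset$. At a cop position $i\in Y$, the action $\mu$ of $\sigma_c$ satisfies $f(i)=\mu f$, so it is supported in $Y$. At a robber position $i\in Y$, let $\mu$ minimize $\mu v^c_\infty$. Then
$$f(i)=v_\infty(i)-\mu v^c_\infty\le\mu f\le f(i),$$
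so $\mu$ is tight and supported in $Y$. By induction on $t$, it follows that $Y\cap Z_t=\emptyset$. Thus $Y\subseteq U$.

Let $H^c$ be $H$ with only the rows of $\sigma_c$ kept at cop positions. We have shown that $H^c\mathbf 1_Y\ge\mathbf 1_Y$. But $(H^c)^m\mathbf 1\to0$ by Proposition 2.7, a contradiction. So $v^c_\infty=v_\infty$, and both strategies are optimal.

The tight actions of the restricted games are therefore the surviving tight actions of $\mathcal G$. The set $Z$ is unchanged as well. In $\mathcal G^c$, the actions that put cop positions into $Z$ are kept. In $\mathcal G^r$, each robber position of $U$ keeps an action charging $U$, since critical rows are nonzero.

The choice maps of the restricted games thus have the form considered in Proposition 2.7. For $(s,c)\in U$, the three sequences
$$w_\infty(s)-w_n(s),\qquad w_\infty(s)-w_n^c(s),\qquad w_\infty(s)-w_n^r(s)$$
are positive and of order $n^k\rho^n$. So there are constants $\kappa_1,\kappa_2>0$ such that all three lie between $\kappa_1(n+1)^k\rho^n$ and $\kappa_2(n+1)^k\rho^n$ for every $n\ge0$. Since $n+D+1\le(n+1)(D+1)$, both inequalities of the theorem hold once $\kappa_2(D+1)^k\rho^D\le\kappa_1$.

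For $(s,c)\in Z$, they hold once $w_D^c(s)=w_\infty(s)$. There are finitely many states and memoryless strategies, so one $D$ serves for all. ∎

**Corollary 2.13.** *Let $(s,c)\notin Z$. As $\varepsilon\to0$, the number of turns that the cops need to guarantee capture from $s$ with probability $w_\infty(s)-\varepsilon$ is*
$$\frac{\ln(1/\varepsilon)+k\ln\ln(1/\varepsilon)}{\ln(1/\rho)}+O(1).$$
*The same holds if they follow $\sigma_c$.*

*Proof.* Let $N$ be the integer part of the displayed fraction. Then $N^k\rho^N\asymp\varepsilon$. For a large enough constant $t$ and small $\varepsilon$, the error exceeds $\varepsilon$ at $N-t$ and is below $\varepsilon$ at $N+t$. The error is monotone, and following $\sigma_c$ adds at most $D$ turns. ∎

### 2.6 The computational complexity of the rate

In this subsection, states and actions are listed explicitly, and probabilities are rationals written in binary. As in [20], the game is *$p$-copwin* if $w_n(i_0)\ge p$ for some $n$.

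**Theorem 2.14.** *For such a game, one can compute in deterministic polynomial time the vector $w_\infty$, the set $Z$, the strategies $\sigma_c$ and $\sigma_r$, and the numbers $k$ and $\rho$ of every state $s$ with $(s,c)\notin Z$. Each $\rho$ is given exactly, by an integer polynomial and an isolating interval. For rational $p$, one can decide in polynomial time whether the game is $p$-copwin.*

*Proof.* By [2, Theorem 1.1], the values of a rational concurrent reachability game can be approximated within $2^{-t}$ in time polynomial in its size and in $t$. This covers turn-based games. The vector $v_\infty$ consists of the absorption probabilities of the Markov chain defined by $\sigma_c$ and $\sigma_r$. Its entries are thus rationals of polynomial length, and continued fractions recover them exactly.

We obtain the tight actions, the sets $Z_t$ and the map $H$. The game is $p$-copwin exactly when $p<w_\infty(i_0)$, or when $p=w_\infty(i_0)$ and $(i_0,c)\in Z$. It remains to compute $\zeta_i$, $k_i$ and a critical row for each $i$. We do so for any rational choice map.

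Take a set $V\subseteq U$ and, for each of its coordinates, one row supported in $V$. These rows form a matrix $P$. Put $\Delta=\det(I-zP)$ and $\xi=(I-zP)^{-1}\mathbf 1$. Consider the polynomials
$$\Delta,\qquad \Delta\,\xi_j,\qquad \Delta\,(\mu-\mu')\xi,$$
where $j\in V$ and $\mu,\mu'$ are rows supported in $V$. Let $\mathcal R$ be the set of real roots of the nonzero ones, over all choices of $V$ and $P$. By the proofs of Lemmas 2.5 and 2.6, every $\zeta_j$ belongs to $\mathcal R$.

By Cramer's rule, these polynomials have polynomially bounded degree and coefficient length. Apply the root separation bound [15] to the squarefree part of the product of any two of them. It shows that distinct points of $\mathcal R$ are more than $2^{-\ell}$ apart, for a polynomially bounded $\ell$ that we can fix in advance.

By Lemma A.2, $x(z)$ can be computed exactly in polynomial time for rational $z>0$. By Lemma 2.6, $x_i(z)$ is finite exactly when $z<\zeta_i$. Bisection therefore finds a rational $z_0>0$ of polynomial length with $\zeta_i-2^{-\ell}<z_0<\zeta_i$. Let $V$ be the set of finite coordinates of $x(z_0)$, and form $P$ from rows that attain the extrema in (3) at $z_0$.

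The interval $[z_0,\zeta_i)$ avoids $\mathcal R$. On this interval, the set of finite coordinates stays $V$, the vector $\xi$ stays positive, and the selected rows stay extremal for $\xi$ among rows supported in $V$. By uniqueness in Lemma 2.5, $x(z)|_V=\xi(z)$ throughout. So the row selected at $i$ is critical, $\zeta_i$ is the first pole of $\xi_i$ after $z_0$, and its order is $k_i+1$. Standard polynomial time algorithms for greatest common divisors, resultants and real root isolation now give $k_i$, $\zeta_i$ and $\zeta_i^{-2}$. ∎

The theorem does not compute the coefficients of $Q$, nor $\theta$ or $D$.

### 2.7 Comparison with entropy games

An entropy game [1, 3] is played on a finite directed graph in which every vertex has a successor. Three kinds of vertices follow each other cyclically. The value recursion takes a minimum over successors at the first kind, a maximum at the second, and a sum with positive integer weights at the third. This is a choice map $H$, and the values in horizon $n$ are coordinates of $H^{3n}\mathbf 1$.

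The results of [1] give the limit $\lambda$ of the $n$-th roots of such a value. Proposition 2.11 refines this to $Q(n)\lambda^n+O(\theta^n)$, with $\theta<\lambda$ and a quasi-polynomial $Q(n)\asymp n^k$. By Proposition 2.7, each player has a memoryless strategy that is optimal within a constant factor for all horizons. The proof of Theorem 2.14 computes $\lambda$, $k$ and these strategies in polynomial time. We claim no priority for computing $\lambda$ alone, which is a natural application of the search algorithm.

## 3 Concrete games

In these examples we write $\epsilon_n(s)=w_\infty(s)-w_n(s)$. In Sections 3.2 to 3.4, only one team's moves change the state.

### 3.1 Example: Drunk robbers and zombies

Fix the number of cops. On a finite connected graph, the Cops and Drunk Robber game [11] is a GPCR game of size polynomial in that of the graph. Its value is $1$, since a random walk eventually meets a cop who stands still. So either the cops capture surely in bounded time, or the least probability that the robber survives $n$ turns is $Q(n)\rho^n+O(\theta^n)$. In polynomial time we can decide which case holds, compute $\rho$ and the degree of $Q$, and find a memoryless strategy with bounded delay.

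The probabilistic Zombies and Survivors game [7], with a fixed number of zombies, is also a GPCR game of polynomial size. There the theorems describe how the survivor's best probability of lasting $n$ turns approaches her best probability of lasting forever.

### 3.2 Example: Late stationarity

Let $S=\{s,f,g\}$, where $f$ is final and $g$ is absorbing but not final. Fix $0<\delta<1/2$. In state $s$ the robbers have two actions. The first leads to $f$ with probability $\delta$ and otherwise stays in $s$. The second leads to $f$ or $g$ with equal probability. Then
$$w_n(s)=\min\{1/2,\ 1-(1-\delta)^n\}.$$
The recursion is eventually constant in all three states, but not before turn $1/(2\delta)$. For $\delta=1/10$ we have $w_4(s)>w_3(s)$. This contradicts the claim in [20, Section 2.6] that a stationary recursion stabilizes by turn $|S|$. Lemma 2.4 and Theorem 2.14 give a valid test for stationarity.

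Now give the two actions to the cops instead. The value becomes $1$, so $\sigma_c$ must use the first action, while $w_1(s)=1/2$. Hence $D\ge1/(2\delta)-1$. The delay cannot be bounded in terms of $|S|$ alone.

### 3.3 Example: Polynomial and periodic factors

Suppose the cops must pass $k+1$ obstacles in order, and each turn they pass the current one with probability $1-\rho$. From the start,
$$\epsilon_n=\sum_{j=0}^k\binom nj(1-\rho)^j\rho^{n-j}.$$
So every $\rho\in(0,1)$ occurs with $k=|S\setminus F|-1$, and the bound on $k$ is sharp.

Next, take non-final states $a$, $b$ and $s$. From $a$, capture occurs with probability $3/4$, and otherwise the game moves to $b$. From $b$ it moves to $a$. Thus
$$\epsilon_n(a)=4^{-\lceil n/2\rceil},\qquad\epsilon_n(b)=4^{-\lfloor n/2\rfloor},$$
and periodic coefficients are needed.

From $s$, the cops may move to $a$. They may instead capture with probability $1/2$ and otherwise move to $b$. Then
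$$\epsilon_{n+1}(s)=\min\{\epsilon_n(a),\ \epsilon_n(b)/2\}=2^{-n-1}.$$
As in the periodic examples of [9], the best action alternates. Each memoryless strategy has twice the optimal error at every second horizon. So memoryless strategies attain the order of the error but need not attain its leading coefficient.

### 3.4 Example: Optimal play that is never periodic

Take states $j\in\mathbb Z/3\mathbb Z$. From $j$, the game stays with probability $3/8$ and moves to $j+1$ with probability $1/8$. Otherwise capture occurs, at once if $j\ne0$, and one turn later through an extra state if $j=0$. With $\omega=e^{2\pi\mathrm i/3}$ and $\lambda=(3+\omega)/8$, induction gives
$$\epsilon_{n+1}(j)=\tfrac23\,2^{-n}+\tfrac13\operatorname{Re}(\omega^j\lambda^n).$$
The argument $\varphi$ of $\lambda$ satisfies $2\cos2\varphi=11/7$. This is not an algebraic integer, so $\varphi/\pi$ is irrational. The second term therefore changes sign infinitely often on every arithmetic progression. Hence the remainder in Theorem 2.12 need not have a further expansion of the same form.

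Add a state in which the cops choose between moving to $0$ and moving to $1$. Their best choice follows the sign of $\operatorname{Re}((1-\omega)\lambda^n)$, which is not eventually periodic. So the theorem cannot be obtained by waiting for optimal play to become periodic and then taking powers of a matrix.

## 4 Conclusion

In a finite turn-based pursuit game, the dominant part of the error of the capture recursion has the same form as in a finite Markov chain. This holds even when the optimal moves never settle into a cycle. The poles of the solution of (3) give the order of the error, and they select memoryless strategies that lose only a bounded number of turns.

We leave open the complexity of approximating the coefficients of $Q$, and of finding the least possible delay $D$. For the drunk robber, $\rho$ and $k$ are graph parameters, and it would be interesting to relate them to the structure of the graph. Our proofs use finite action sets and alternating moves, so simultaneous moves and invisible robbers would need other methods.

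## Appendix A. Solving Equation (3) by fixed point search

We use the following case of [2, Theorem 2.5]. Its authors credit this case, in essence, to the extremal prices method of OpenAI.

Let $\Lambda:\mathbb Z^N\to\{-1,1\}^N$. Call a pair $(h,b)\in\{-1,1\}\times\mathbb Z^N$ *consistent* if, for all $p\in\mathbb Z^N$ and all $i$,
$$h(b_i-p_i)=\max_jh(b_j-p_j)\ge0\quad\text{implies}\quad\Lambda_i(p)=h.$$

**Theorem A.1** ([2]). *Given $N$, $J$ and query access to $\Lambda$, a deterministic algorithm returns $p\in\mathbb Z^N$ such that $h(b-p)\le0$ for every consistent pair with $\|b\|\le2^J$. Its running time, and the number and length of its queries, are polynomial in $N$ and $J$.*

**Lemma A.2.** *Given a rational choice map $H$ and a rational $z>0$, one can compute $x(z)$ exactly, including its infinite coordinates, in polynomial time.*

*Proof.* Select one row at each coordinate of a set $V\subseteq U$. Split these rows into a block $P$ on $V$ and a block $P'$ on $U\setminus V$. If $I-zP$ is invertible, put
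$$\alpha=(I-zP)^{-1}\mathbf 1,\qquad\beta=(I-zP)^{-1}zP'\mathbf 1.$$
By Cramer's rule, we can compute an integer $M\ge2$ of polynomial length that bounds the numerators and denominators of all such vectors. We also take $M$ so large that the positive entries of all rows $z\mu$ are at least $1/M$. The finite part of $x(z)$ is one of the vectors $\alpha$, so its entries are at most $M$. Put $K=2M^3$.

*A capped equation.* Define, coordinatewise,
$$T(y)=\ln\min\{K,\ \mathbf 1+zH(e^y)\}.$$
The map $y\mapsto\ln(zH(e^y))$ is monotone and nonexpansive. The function $t\mapsto\ln\min\{K,1+e^t\}$ has slope between $0$ and $1-1/K$. So $T$ is a monotone contraction with factor $1-1/K$, and it has a unique fixed point $y^*\in[0,\ln K]^U$.

The vector $\hat x=e^{y^*}$ solves $\hat x=\min\{K,\mathbf 1+zH\hat x\}$. Comparing iterates from $\mathbf 1$ gives $\hat x\le x(z)$.

On $V=\{i:\hat x_i<K\}$, select extremal rows. Then $\hat x|_V=\mathbf 1+zP\hat x|_V+KzP'\mathbf 1$. As in Lemma 2.5, $zP$ has spectral radius less than $1$. Hence $\hat x|_V=\alpha+K\beta$ with $\alpha,\beta\ge0$. Every coordinate of $\hat x$ thus has denominator at most $M^2$. It is either at most $M$, when we call it *small*, or at least $2M^2$, when we call it *large*.

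Large coordinates are infinite in $x(z)$, since $\hat x\le x(z)$. A row charging a large coordinate has $z\mu\hat x\ge2M$. At a small coordinate, such a row cannot attain a minimum and cannot occur in a maximum. Replacing the large coordinates of $\hat x$ by $\infty$ therefore gives a supersolution of (3). So $x(z)=\hat x$ on the small coordinates, and it suffices to compute $\hat x$.

*The search.* Fix a rational $\varepsilon\in(0,1)$ and put $g=\varepsilon/(3K)$. Let $\Lambda_i(p)$ be the sign of a deterministically computed approximation of $T_i(gp)-gp_i$ with error at most $g$, counting zero as positive. This takes time polynomial in the input size, the length of $p$ and the length of $g$. Indeed, a logarithm of a sum of exponentials is evaluated by factoring out the largest exponential present.

We claim that $(1,b)$ is consistent for $b=\lfloor(y^*-\varepsilon\mathbf 1)/g\rfloor$. Suppose $t=b_i-p_i=\max_j(b_j-p_j)\ge0$. Then
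$$gp\ge y^*-(\varepsilon+g+gt)\mathbf 1,\qquad gp_i\le y_i^*-\varepsilon-gt.$$
Monotonicity and contraction give
$$T_i(gp)-gp_i\ge\varepsilon+gt-(1-1/K)(\varepsilon+g+gt)\ge\varepsilon/K-g=2g.$$
So $\Lambda_i(p)=1$, as claimed. Symmetrically, $(-1,\lceil(y^*+\varepsilon\mathbf 1)/g\rceil)$ is consistent.

Both target vectors have length polynomial in the input size and $\log(1/\varepsilon)$. Theorem A.1 therefore returns $p$ with $\|gp-y^*\|\le\varepsilon+g$. Taking $\varepsilon=1/(32KM^4)$ lets us approximate $\hat x$ within $1/(4M^4)$. Distinct fractions with denominators at most $M^2$ differ by at least $M^{-4}$, so continued fractions recover $\hat x$ exactly. ∎
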